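# Sharp line search conditions for the Dai–Yuan conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how much decrease a line search must deliver for the Dai–Yuan method to satisfy $\liminf\|g_k\|=0$, assuming a bounded level set and descent directions. Let the gradient have Hölder smoothness of order $a\ge1$, and put $p=3-1/a$ and $h_k=-g_k^Td_k/\|d_k\|$. First, if the function values do not increase and the gradients stay away from zero, the order $k^{-1/2}$ in Dai's self-adjusting property improves to $k^{-1/p}$. Second, the term $h_k^2$ in Dai's line search condition can be replaced by a positive nondecreasing function $\psi(h_k)$, for all such objectives in all dimensions, if and only if $\int_0^1\psi(h)h^{-1-p}\,dh=\infty$. Third, for twice continuously differentiable objectives, the sufficient decrease test of the strong Wolfe line search can be replaced by $f_{k+1}\le f_k$. This last statement is false if the gradient is only Lipschitz continuous.

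*Mathematics Subject Classification:* 65K05, 90C30

## 1. Introduction

We consider the problem

$$(1.1)\quad \min f(x),\quad x\in\mathbb R^n,$$

and write $g=\nabla f$, $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. The conjugate gradient method of Dai and Yuan [4] starts with $d_1=-g_1$ and sets

$$(1.2)\quad x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0,$$

$$(1.3)\quad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\qquad \beta_{k+1}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

Steplengths are commonly chosen by the strong Wolfe conditions

$$(1.4)\quad f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k,$$

with $0<\delta<\sigma<1$. By global convergence we mean

$$(1.5)\quad \liminf_{k\to\infty}\|g_k\|=0 .$$

In [4], (1.5) was proved under the standard Wolfe conditions. Dai [1] then found a self-adjusting property of the method and deduced a more general theorem. Let

$$h_k=-g_k^Td_k/\|d_k\|.$$

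His Theorem 3.2 states that, if the level set is bounded, $g$ is Lipschitz continuous near it and the directions are downhill, then (1.5) holds for every line search with

$$(1.6)\quad f_k-f_{k+1}\ge c\min\{-g_k^Td_k,\ \|d_k\|^2,\ h_k^2\}.$$

The term $h_k^2$ corresponds to Zoutendijk's condition $\sum h_k^2<\infty$ [12]. That condition underlies the general analyses in [2, 7] and the recent work [10] on vector problems. Hager and Zhang [9] introduced approximate Wolfe conditions, which test derivatives instead of sufficient decrease, but these do not imply Zoutendijk's condition. Dai and Kou [3] secured convergence for their methods by keeping the sufficient decrease test up to a summable tolerance.

In this paper we replace (1.6) by

$$(1.7)\quad f_k-f_{k+1}\ge\min\{\varphi(-g_k^Td_k),\ \varphi(\|d_k\|),\ \psi(h_k)\},$$

where $\varphi,\psi:(0,\infty)\to(0,\infty)$ are nondecreasing. Suppose that the level set is bounded, the directions are downhill, and $g$ has smoothness of order $a\ge1$ (Assumption 2.2). We prove that (1.7) guarantees (1.5) on this class of problems exactly when

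$$(1.8)\quad \int_0^1\frac{\psi(h)}{h^{1+p}}\,dh=\infty,\qquad p=3-\frac1a .$$

The case $a=1$ contains Dai's theorem and shows that his exponent 2 cannot be raised under his assumptions. With a Lipschitz Hessian the largest admissible exponent is $5/2$. For $C^\infty$ functions the admissible exponents are exactly those below 3.

If $f$ is twice continuously differentiable, we also allow any of the steps, or all of them, to satisfy instead of (1.7) only

$$(1.9)\quad f_{k+1}\le f_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k,$$

with a fixed $\sigma\in[0,1)$. This is (1.4) with $\delta=0$, a rule under which even steepest descent can fail. For $\sigma=0$ the method becomes the Fletcher–Reeves method with exact searches, which Powell [11] analyzed on the same class of functions. We know of no earlier result covering (1.9) with $\sigma>0$, or (1.7) with an exponent above 2.

Section 2 strengthens the self-adjusting property, Section 3 proves convergence, and Section 4 shows that the conditions are sharp.

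## 2. Self-adjusting property

We assume throughout that $g_k\ne0$ for all $k$. In this section we also assume that every $d_k$ is a descent direction and that

$$(2.1)\quad \|g_k\|\ge\gamma>0\quad\text{for all }k.$$

The letters $c$ and $C$ denote positive constants that may change from line to line. Define

$$u_k=\frac{d_k}{-g_k^Td_k},\quad q_k=\|u_k\|^2=h_k^{-2},\quad r_k=-\frac{g_k^Td_k}{\|g_k\|^2},\quad s_k=\alpha_k\|d_k\|,$$

and $t_k=y_k^Tu_k=1+g_{k+1}^Tu_k$. By (1.3),

$$g_{k+1}^Td_{k+1}=\beta_{k+1}g_k^Td_k=-\|g_{k+1}\|^2/t_k .$$

Thus $d_{k+1}$ is downhill exactly when $t_k>0$, and $r_{k+1}=1/t_k$. Dividing (1.3) by $-g_{k+1}^Td_{k+1}$ gives

$$(2.2)\quad u_{k+1}=u_k-t_k\frac{g_{k+1}}{\|g_{k+1}\|^2},$$

$$(2.3)\quad q_{k+1}=q_k+\frac{t_k(2-t_k)}{\|g_{k+1}\|^2}.$$

Identity (2.3) is relation (2.8) of [1]. It implies $q_{k+1}\le q_k+\gamma^{-2}$ and $q_k\le k/\gamma^2$.

A *block* is a set $J=\{j,\dots,k-1\}$ of consecutive steps, and its *length* is $\sum_{i\in J}s_i$. The first estimate below is a version of Theorem 2.2 of [1]. The second shows that the steplengths also adjust themselves, whatever the line search. It is related to the argument of Gilbert and Nocedal [7] that slowly turning directions cannot carry many long steps in a bounded set.

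**Theorem 2.1** *Let $J=\{j,\dots,k-1\}$ have $N$ steps, and let $q_j\le N/\gamma^2$, as is the case when $j=1$. Let $D$ bound the diameter of $\{x_j,\dots,x_k\}$, and put $b_i=t_i/\|g_{i+1}\|$. Then*

$$(2.4)\quad \sum_{i\in J}b_i\le\frac{3N}{\gamma},\qquad \sum_{i\in J}\frac{s_i}{h_i}\le\frac{4DN}{\gamma}.$$

*Proof.* Since $t(2-t)=1-(t-1)^2$ and $q_k\ge0$, summation of (2.3) gives

$$\sum_{i\in J}\frac{(t_i-1)^2}{\|g_{i+1}\|^2}\le\frac{2N}{\gamma^2}.$$

The Cauchy–Schwarz inequality yields $\sum b_i\le(1+\sqrt2)N/\gamma$. Next, $s_i/h_i=(x_{i+1}-x_i)^Tu_i$ and $\|u_{i+1}-u_i\|=b_i$. Summing by parts, we obtain

$$\sum_{i\in J}\frac{s_i}{h_i}=(x_k-x_j)^Tu_j+\sum_{i\in J}(x_k-x_{i+1})^T(u_{i+1}-u_i)\le D\,\frac{\sqrt N+3N}{\gamma}.\qquad\square$$

For the rest of the section we suppose that $f_{k+1}\le f_k$ for all $k$ and that the following holds.

**Assumption 2.2** (i) The function $f$ is continuous, and $\mathcal L=\{x:f(x)\le f(x_1)\}$ is bounded. (ii) On an open neighborhood $\mathcal N$ of $\mathcal L$, the gradient $g$ has $m$ derivatives, and the $m$th is Hölder continuous with exponent $\nu$. Here $m\ge0$, $\nu\in(0,1]$ and $a=m+\nu\ge1$.

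For $a=1$ this is the assumption of [1], and $a=2$ means a Lipschitz Hessian. We always write $p=3-1/a$.

All iterates lie in the compact set $\mathcal L$, and our statements involve only values and gradients at the iterates. We may therefore multiply $f$ by a smooth cutoff that equals one near $\mathcal L$ and has compact support in $\mathcal N$. The smoothness bounds then hold on all of $\mathbb R^n$. Let $L$ be a Lipschitz constant of the resulting gradient.

Suppose that $f\in C^2$. Parametrize the polygon $x_1,x_2,\dots$ by arclength as $x(\tau)$, and put $v_k=d_k/\|d_k\|$. On step $k$ let

$$P(\tau)=v_k^T\nabla^2f(x(\tau))v_k,$$

and let $V_k$ be the oscillation of $P$ on that step. We have $|P|\le L$ and, by (2.2),

$$(2.5)\quad \int_{\text{step }k}P\,d\tau=t_kh_k>0,\qquad \|v_{k+1}-v_k\|\le\frac{2b_k}{\|u_k\|}\le\frac2\gamma\int_{\text{step }k}P\,d\tau .$$

With $\tau$ measured from $x_k$, integration by parts gives the trapezoidal formula

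$$\tfrac12s_kh_k(2-t_k)=f_k-f_{k+1}+\int_0^{s_k}\Big(\frac{s_k}2-\tau\Big)P\,d\tau\le f_k-f_{k+1}+\tfrac18s_k^2V_k .$$

Multiply by $2t_k/(s_kh_k)$, and use $t_kh_k\le Ls_k$ and $t_k(2-t_k)\le1$. This gives

$$(2.6)\quad [t_k(2-t_k)]_+\le2Lq_k(f_k-f_{k+1})+E_k,$$

where $E_k=\min\{1,s_kV_k/h_k\}$ if $t_k<2$, and $E_k=0$ otherwise.

The first term on the right will be absorbed by the finite total decrease of $f$, a device also used in [10]. The next lemma bounds the second. For $a>2$ it is modelled on estimates for roots of smooth functions of one variable (see [6]). Those do not apply directly, because $P$ jumps at the iterates.

**Lemma 2.3** *Let $a>1$. There is a constant $C$ such that, for all sufficiently small $h>0$ and every block $J$ of length $S$ on which $h_k\ge h$,*

$$(2.7)\quad \sum_{k\in J}E_k\le C\big(\log(1/h)+Sh^{-1/a}\big).$$

*Proof.* Put $\ell=h^{1/a}$. The steps with $s_k>\ell$ contribute at most $S/\ell$. Call the other steps short. If $a\le2$, then $V_k\le Cs_k^{a-1}$. A short step then has $E_k\le C(s_k/\ell)^a\le Cs_k/\ell$, which proves (2.7).

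Let $a>2$. On step $k$ we have $P'=D^3f(x(\tau))[v_k,v_k,v_k]$. For a block $K$ define

$$I(K,\Lambda)=\frac1\Lambda\int_{K\cap\{|P|\le\Lambda\}}|P'|\,d\tau,$$

where jumps are not counted. We claim that there are $\lambda_0\in(0,1)$ and $C$ such that

$$(2.8)\quad I(K,\Lambda)\le C\quad\text{if }K\text{ has length at most }\lambda\le\lambda_0\text{ and }\Lambda\ge\lambda^{a-1}.$$

Divide $K$ into consecutive pieces, closing a piece at the end of the first step for which the integral of $P$ over the piece is at least $\Lambda$. Only the last piece can remain unclosed. By (2.5), the changes of $v_k$ inside a piece total at most $2\Lambda/\gamma$.

Consider a piece that starts at $\bar x$ with direction $\bar v$. Let $T$ be the Taylor polynomial of $f$ at $\bar x$ of degree $m+1$, and put

$$\pi(\tau)=D^2T(\bar x+\tau\bar v)[\bar v,\bar v].$$

On the piece, $\|v_k-\bar v\|\le C\Lambda$ and $\|x(\tau)-\bar x-\tau\bar v\|\le C\Lambda$. Taylor's theorem gives

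$$|P-\pi|\le C(\Lambda+\lambda^{a-1})\le C\Lambda,\qquad |P'-\pi'|\le C(\Lambda+\lambda^{a-2})\le C\Lambda/\lambda .$$

The polynomial $\pi$ has at most $m$ intervals of monotonicity, so the integral of $|\pi'|$ over $\{|\pi|\le C\Lambda\}$ is $O(\Lambda)$. Each piece therefore contributes at most a constant $C_1$ to $I(K,\Lambda)$.

A closed piece contains a point where $P\ge\Lambda/\lambda$. If it contributes to $I(K,\Lambda)$, it also contains a point where $|P|\le\Lambda$. The jumps of $P$ inside it total at most $4L\Lambda/\gamma$. Hence, for small $\lambda_0$, the integral of $|P'|$ over the part of this piece where $|P|\le\Lambda/\lambda$ is at least $\Lambda/(2\lambda)$. There are thus at most $2I(K,\Lambda/\lambda)$ such pieces, and

$$I(K,\Lambda)\le C_1\big(1+2I(K,\Lambda/\lambda)\big).$$

After $m$ applications the level is $\Lambda/\lambda^m\ge1$. If $\lambda_0<1/L$, no piece closes at this level, so there $I\le C_1$. This proves (2.8).

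Now put $\kappa=\ell^{a-1}=h/\ell$. On a short step with $t_k<2$, the mean of $P$ lies in $(0,2h_k/s_k)$, and $\kappa\le h_k/s_k$. Thus $|P|+\kappa\le V_k+3h_k/s_k$ on this step, and

$$(2.9)\quad E_k\le\frac{4V_k}{V_k+3h_k/s_k}\le4\int_{\text{step }k}\frac{|P'|}{|P|+\kappa}\,d\tau .$$

Let $\Lambda$ range over the numbers $\kappa,2\kappa,4\kappa,\dots$ not exceeding $2L$. Then

$$\frac1{|P|+\kappa}\le2\sum_\Lambda\Lambda^{-1}\mathbf 1_{\{|P|\le\Lambda\}}.$$

For each $\Lambda$ put $\lambda=\min\{\lambda_0,\Lambda^{1/(a-1)}\}$, which is at least $\ell$ when $h$ is small. Cover the short steps of $J$ greedily by disjoint blocks of length at most $\lambda$. Each block but the last, together with the step after it, has length greater than $\lambda$. The number of blocks is therefore at most $1+2S/\lambda\le1+CS\Lambda^{-1/(a-1)}$. By (2.8) and (2.9), the short steps contribute at most

$$C\sum_\Lambda\big(1+S\Lambda^{-1/(a-1)}\big)\le C\big(\log(1/h)+S/\ell\big).\qquad\square$$

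Suppose that $\{q_k\}$ is unbounded. For large $Q$, let $k$ be the first index with $q_k\ge2Q$, and let $j$ be the last earlier index with $q_j\le Q$. Put

$$J_Q=\{j,\dots,k-1\},\qquad N_Q=k-j,\qquad G_Q=\sum_{i\in J_Q}[t_i(2-t_i)]_+ .$$

From (2.3) we get

$$(2.10)\quad Q/2\le q_i<2Q\quad(i\in J_Q),\qquad \gamma^2Q\le G_Q\le N_Q .$$

In particular, Theorem 2.1 applies to $J_Q$.

**Lemma 2.4** *If $\{q_k\}$ is unbounded, then $N_Q\ge cQ^{p/2}$ for large $Q$. If moreover $f\in C^2(\mathcal N)$, then $G_Q/N_Q\to0$ as $Q\to\infty$.*

*Proof.* For $a=1$ the first assertion is contained in (2.10). We may thus assume that $f\in C^2$. Since $j\ge\gamma^2q_j\ge\gamma^2Q/2$ and $\{f_i\}$ converges, we have $f_j-f_k\to0$. Summing (2.6) and using (2.10), we find for large $Q$ that

$$(2.11)\quad \gamma^2Q\le G_Q\le2\sum_{i\in J_Q}E_i .$$

By (2.4) and (2.10), the length of $J_Q$ is at most $CN_QQ^{-1/2}$. If $a>1$, Lemma 2.3 with $h=(2Q)^{-1/2}$ gives

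$$Q\le C\big(\log Q+N_QQ^{-1/2+1/(2a)}\big),$$

and the first assertion follows.

Let $\omega$ be the modulus of continuity of the Hessian. For any $\tau>0$ we have $E_i\le\omega(\tau)s_i/h_i+s_i/\tau$. Hence

$$G_Q/N_Q\le C\omega(\tau)+C/(\tau\sqrt Q).$$

Letting $Q\to\infty$ and then $\tau\to0$ proves the second assertion. $\square$

Theorem 2.1 of [1] bounds $r_k$, $-g_k^Td_k$ and $\|d_k\|$ below by $ck^{-1/2}$. For monotone iterations and $a>1$ we can now improve the order.

**Theorem 2.5** *Let Assumption 2.2 and (2.1) hold for the method (1.2)–(1.3), with descent directions and $f_{k+1}\le f_k$. Then there is $c>0$ such that, for all $k$,*

$$\min\{h_k,\ r_k,\ -g_k^Td_k,\ \|d_k\|\}\ge c\,k^{-1/p}.$$

*Proof.* We have $q_k\le Ck^{2/p}$. This is clear if $\{q_k\}$ is bounded. Otherwise it follows from Lemma 2.4 with $Q=q_k/2$, because $N_Q\le k$. It remains to use $1/r_{k+1}=t_k\le1+C\sqrt{q_k}$, together with $-g_k^Td_k\ge\gamma^2r_k$ and $\|d_k\|\ge\gamma r_k$. $\square$

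## 3. Global convergence properties

We no longer assume (2.1). The following is our main result.

**Theorem 3.1** *Let Assumption 2.2 hold, and let $\varphi,\psi$ be positive nondecreasing functions with $\psi$ satisfying (1.8). Consider the method (1.2)–(1.3) with descent directions. If every step satisfies (1.7), then $\liminf\|g_k\|=0$. If $f\in C^2(\mathcal N)$, it is enough that every step satisfy at least one of (1.7) and (1.9).*

*Proof.* Assume that the conclusion fails, so that (2.1) holds. The sequence $\{f_k\}$ is nonincreasing and bounded below, so $\sum(f_k-f_{k+1})<\infty$. Note that (1.9) implies $t_k(2-t_k)\ge1-\sigma^2$.

Suppose first that $\{q_k\}$ is bounded. Then $\{t_k\}$ is bounded, so $h_k$, $-g_k^Td_k$ and $\|d_k\|$ stay away from zero. Hence (1.7) holds only finitely often, and all later steps satisfy (1.9). By (2.3) and the boundedness of $g$ on $\mathcal L$, each of them increases $q_k$ by at least a fixed amount. This is a contradiction.

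Thus $\{q_k\}$ is unbounded. Consider $J_Q$ for large $Q$. The number of its steps that violate (1.7) is zero in the first case of the theorem. In the second case it is at most $G_Q/(1-\sigma^2)=o(N_Q)$, by Lemma 2.4. By (2.4), at most $N_Q/4$ of its steps have $b_i>12/\gamma$. Whenever $b_{i-1}\le12/\gamma$, we have

$$-g_i^Td_i=\frac{\|g_i\|}{b_{i-1}}\ge\frac{\gamma^2}{12},\qquad \|d_i\|\ge\frac1{b_{i-1}}\ge\frac\gamma{12}.$$

So at least $N_Q/2$ steps of $J_Q$ satisfy both (1.7) and these two bounds. Since $f_i-f_{i+1}\to0$, the minimum in (1.7) must equal $\psi(h_i)$ for these steps when $Q$ is large. Consequently,

$$\sum_{i\in J_Q}(f_i-f_{i+1})\ge cQ^{p/2}\psi\big((2Q)^{-1/2}\big).$$

By (2.10), the blocks with $Q=4^l$ are disjoint. Therefore $\sum_l2^{lp}\psi(2^{-l-1})<\infty$. As $\psi$ is nondecreasing, this contradicts (1.8). $\square$

Theorem 3.2 of [1] is the case $a=1$, $\varphi(t)=c\min\{t,t^2\}$, $\psi(h)=ch^2$.

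For a further example, consider backtracking from $\alpha=1$ by a fixed factor until

$$f(x_k+\alpha d_k)\le f_k-\delta(\alpha\|d_k\|)^\mu,\qquad \mu\ge2 .$$

For $\mu=2$ this is the search of [8]. By Taylor's theorem and the boundedness of $h_k$, a rejected trial step has length at least $ch_k$. Hence $f_k-f_{k+1}\ge c\min\{\|d_k\|^\mu,h_k^\mu\}$. With descent directions, Theorem 3.1 covers every $\mu\in[2,3-1/a]$, and every $\mu\in[2,3)$ if $f\in C^\infty$.

**Corollary 3.2** *Let $f\in C^2(\mathbb R^n)$, and let $\mathcal L$ be bounded. If every step of (1.2)–(1.3) satisfies (1.9), then every $d_k$ is a descent direction and $\liminf\|g_k\|=0$.*

*Proof.* If $d_k$ is downhill, then (1.9) gives $t_k\ge1-\sigma>0$, so $d_{k+1}$ is downhill. Assumption 2.2 holds with $a=1$, and Theorem 3.1 applies. $\square$

The approximate Wolfe conditions of [9] read

$$\sigma g_k^Td_k\le g_{k+1}^Td_k\le(2\delta-1)g_k^Td_k,\qquad 0<\delta<1/2 .$$

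They imply the second part of (1.9) with the constant $\max\{\sigma,1-2\delta\}$. Under the assumptions of Corollary 3.2 on $f$, they therefore ensure convergence of the Dai–Yuan method as long as $f_k$ does not increase.

## 4. Sharpness of the conditions

To exhibit a run of (1.2)–(1.3) with descent directions, it suffices to check three things: $u_1=-g_1/\|g_1\|^2$; relation (2.2) holds with $t_k=1+g_{k+1}^Tu_k>0$; and $x_{k+1}-x_k$ is a positive multiple of $u_k$.

**Theorem 4.1** *Let $a\ge1$, and let $\psi$ be a positive nondecreasing function for which the integral in (1.8) is finite. Then there are a function satisfying Assumption 2.2 and a run of (1.2)–(1.3) with descent directions such that*

$$(4.1)\quad f_k-f_{k+1}\ge\psi(h_k)\ \text{ for all }k,\qquad \inf_k\|g_k\|>0 .$$

*For $a=1$ one can take $n=4$, with $g_{k+1}^Td_k=0$ for all $k$. For $a>1$ one can take $n=2$. For $\psi(h)=ch^3$, with any $c>0$, one can take $f\in C^\infty(\mathbb R^2)$.*

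*Proof for $a=1$.* As in Powell's examples [11], we prescribe the iterates first and fit the function afterwards. Identify $\mathbb R^4$ with $\mathbb C^2$, and put

$$X(\tau)=\frac{\sqrt5}3\big(e^{i\omega\tau},e^{i\sqrt2\omega\tau}\big),\qquad F(z)=\omega\big(|z_1|^2+2|z_2|^2\big)^{1/2},\qquad \omega=\sqrt{3/5}.$$

Then $\|X'\|=\|X''\|=1$. For $\rho>0$ we have $F(\rho X)=\rho$ and $\nabla F(\rho X)=-X''$. We smooth $F$ in a small neighborhood of the origin.

The function $\Psi(t)=\psi(2t^{-1/2})+t^{-3/2}$ is nonincreasing and integrable at infinity, so $\Psi(t)=O(1/t)$. The averages $\eta_k=\frac2k\int_{k/2}^k\Psi\,dt$ are summable and satisfy

$$\eta_k\ge\Psi(k),\qquad \eta_k=O(k^{-1}),\qquad \eta_k-\eta_{k-1}=O(k^{-2}).$$

We number the iterates from a large index $K$ and set

$$\rho_k=1+\sum_{i\ge k}\eta_i,\qquad \tau_k=2\sqrt k,\qquad x_k=\rho_kX(\tau_k).$$

With $\Delta_k=\tau_{k+1}-\tau_k$, let

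$$w_k=\frac{x_{k+1}-x_k}{\rho_{k+1}\Delta_k}=\frac{X(\tau_{k+1})-X(\tau_k)}{\Delta_k}-\frac{\eta_k}{\rho_{k+1}\Delta_k}X(\tau_k).$$

The last coefficient is $O(k^{-1/2})$, and its successive differences are $O(k^{-3/2})$. Taylor expansion gives

$$w_k=X'(\tau_k)+O(k^{-1/2}),\qquad w_k-w_{k-1}=k^{-1/2}X''(\tau_k)+O(k^{-1}).$$

Since $X'\perp X''$, the component of $w_k$ orthogonal to $w_{k-1}$ is also $k^{-1/2}X''(\tau_k)+O(k^{-1})$. The angle $\theta_k$ between the two vectors is acute and satisfies $\tan\theta_k=k^{-1/2}+O(k^{-1})$.

Put $u_k=U_kw_k/\|w_k\|$, where $U_k=U_{k-1}/\cos\theta_k$. As $\log(U_k/U_{k-1})=1/(2k)+O(k^{-3/2})$, we can choose $U_K$ so that $U_k=\sqrt k\,(1+O(k^{-1/2}))$. Then $u_k-u_{k-1}$ is orthogonal to $u_{k-1}$ and equals $X''(\tau_k)+O(k^{-1/2})$. Define

$$g_K=-\frac{u_K}{\|u_K\|^2},\qquad g_k=-\frac{u_k-u_{k-1}}{\|u_k-u_{k-1}\|^2}\quad(k>K).$$

Then (2.2) holds with $t_k=1$. Moreover $\|g_k\|\to1$ and $e_k:=g_k-\nabla F(x_k)=O(k^{-1/2})$.

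We next show that

$$(4.2)\quad \|x_j-x_k\|\ge c_0k^{-1/2}\qquad(j>k).$$

For $j\ge2k$ this follows from $\rho_k-\rho_j\ge k(2k)^{-3/2}$. For $k<j<2k$, the number $T=\omega(\tau_j-\tau_k)$ lies between $ck^{-1/2}$ and $C\sqrt k$. For integers $l\ge1$ and $l'\ge0$ we have $|\sqrt2\,l-l'|\ge1/(\sqrt2\,l+l')$. It follows that

$$\operatorname{dist}(T,2\pi\mathbb Z)+\operatorname{dist}(\sqrt2\,T,2\pi\mathbb Z)\ge c\min\{T,1/T\}.$$

Since $\|X\|$ is constant and $\rho_j,\rho_k\ge1$, we have $\|x_j-x_k\|\ge\|X(\tau_j)-X(\tau_k)\|$. This proves (4.2).

Let $\chi$ be smooth, equal to one near $0$, and supported in the ball of radius $c_0/3$. Put

$$f(x)=F(x)+\sum_{k\ge K}\chi\big(\sqrt k\,(x-x_k)\big)\,e_k^T(x-x_k).$$

The summands have disjoint supports and uniformly bounded Hessians, and they tend to zero in $C^1$. So $f$ is coercive and has a Lipschitz gradient. Also $f(x_k)=\rho_k$ and $\nabla f(x_k)=g_k$. Finally $h_k=1/U_k\le2k^{-1/2}$, so $f_k-f_{k+1}=\eta_k\ge\psi(h_k)$. $\square$

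*Proof for $a>1$ and for $C^\infty$.* The iterates will travel back and forth between two annuli, on which they can turn with little decrease of $f$. On the way they cross a slightly corrugated strip, where $q_k$ grows with little decrease of $f$.

*Step 1: parameters.* Let $\varepsilon_j=2^{-j}$ and $\psi_j=\psi(2\varepsilon_j)$. We choose positive numbers $\ell_j,w_j$ such that $R_j=\ell_j/\varepsilon_j$ grows faster than every power of $j$ and

$$(4.3)\quad \sum w_j<\infty,\qquad w_j\ge j^{-2},\qquad \ell_j=o(w_j),\qquad \psi_j=o(w_j\varepsilon_j^3/\ell_j).$$

For finite $a>1$ take $\ell_j=\varepsilon_j^{1/a}$. Then $\varepsilon_j^3/\ell_j=\varepsilon_j^p$ and $\sum\psi_j\varepsilon_j^{-p}<\infty$, so suitable $w_j$ exist. In the $C^\infty$ case take $w_j=j^{-2}$ and $\ell_j=j^{-3}$.

Put $\rho_j=1+\sum_{i\ge j}w_i$. We use only $j\ge j_0$, with $j_0$ large. Asymptotic notation refers to $j\to\infty$, and we usually omit the index $j$. With $B=w\varepsilon^2/\ell$ and $Z=\varepsilon^3/\ell^2$, we have

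$$(4.4)\quad \varepsilon^2+Z+\psi_j/\varepsilon=o(B),\qquad \varepsilon B/w=\ell Z,\qquad Z=o(\varepsilon),\qquad \psi_j=o(\ell Z),\qquad \ell Z=o(\varepsilon^2).$$

*Step 2: the function.* Write $x=(\xi,\eta)$, and put

$$n(\theta)=(\sin\theta,\cos\theta),\quad e(\theta)=(\cos\theta,-\sin\theta),\quad c_\pm=(\pm5,0),\quad x_1=(0,-\rho_{j_0}).$$

Let $F$ be a coercive $C^\infty$ function that equals

- $\|x-c_\pm\|$ near the annuli $\mathcal A_\pm=\{1/2\le\|x-c_\pm\|\le2\}$;
- $\eta$ near the rectangle $\Pi=[-2,2]\times[1/2,2]$;
- $3+2\varepsilon_{j_0}\xi$ near $x_1$.

For each $j$ let $M=\lfloor1/\ell\rfloor$ and $\Theta=(M+\frac12)\varepsilon=(1+o(1))/R$. Define $\hat c=(0,-H)$ by

$$(4.5)\quad n(\pm\Theta)^T(c_\pm-\hat c)=5\sin\Theta+H\cos\Theta=R\cos(\varepsilon/2),$$

so that $H=R+O(1/R)$. On $\Pi$ introduce coordinates $(\rho,\theta)$ by $x=\hat c+(R+\rho)n(\theta)$. The functions $\rho-\eta$ and $\theta$ are $O(1/R)$ in every $C^r$ norm on $\Pi$. Put

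$$S(\rho)=\frac{3\varepsilon(\rho-\rho_{j+1})}{w},\qquad T(\rho)=\frac{\sin(\varepsilon/2)-S(\rho)}{\cos(\varepsilon/2)},\qquad W=T(\rho)\,\frac{(R+\rho)\varepsilon}{2\pi}\sin\frac{2\pi\theta}{\varepsilon}.$$

Let $\chi_j$ be a smooth cutoff supported in $(-2,2)\times(\rho_{j+1},\rho_j)$, with $r$th derivatives $O(w^{-r})$. We require it to equal one where $|\xi|\le3/2$ and $w/5\le\eta-\rho_{j+1}\le4w/5$. Define

$$f=F+\sum_{j\ge j_0}\chi_j\,(\rho-\eta+W),$$

where each summand uses its own $\rho$ and $W$.

The summands have disjoint supports. The terms $\chi_j(\rho-\eta)$ tend to zero in every $C^r$, and the $r$th derivatives of $\chi_jW$ are $O(\varepsilon\ell^{1-r})$. In the $C^\infty$ case these bounds tend to zero for every $r$, so $f\in C^\infty$. For finite $a$ they equal $O(\ell^{a+1-r})$, which tends to zero for $r\le m+1$. The bounds $O(\ell^\nu)$ for $r=m+1$ and $O(\ell^{\nu-1})$ for $r=m+2$ give a uniform $\nu$-Hölder bound on the derivatives of order $m+1$. Thus Assumption 2.2 holds.

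Inside the rectangle where $\chi_j=1$, on the rays $\theta=i\varepsilon$ with $i\in\mathbb Z$, we have

$$(4.6)\quad f=\rho,\qquad g=n(\theta)+T(\rho)e(\theta).$$

The run is divided into stages $j\ge j_0$. We write $f$ and $h$ for the current values of $f_k$ and $h_k$. In stage $j$ we will have $0.9\varepsilon\le h\le2\varepsilon$, and every step will reduce $f$ by at least $\psi_j\ge\psi(h)$.

*Step 3: motion on an annulus.* Suppose that the iterate is $c_\pm+\rho n(\theta)$ and the direction is $e(\theta+A)$, with $A=\arcsin h$. For $\lambda\in[0,1)$, move along the search line to the point with polar angle $\theta+(1+\lambda)A$. The new radius is $\rho'=\rho\cos A/\cos\lambda A$, and

$$t=1+\frac{\sin\lambda A}{\sin A}\in[1,2),\qquad \rho-\rho'=\big(\tfrac12+o(1)\big)\rho(1-\lambda^2)h^2 .$$

The point moves along $u$, and by (2.2) the vector $u$ changes along the radius. Hence $\det(x-c_\pm,u)$ is conserved. The new state therefore has the same form, with the same value of $\rho\cot A$. It follows that $h$ falls by $O(\varepsilon)$ times the decrease of $f$, and that the direction turns through $(1+\lambda+o(1))h$.

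A step with $\lambda=0$ will be called *exact*. It reduces $f$ by an amount of order $\varepsilon^2$.

We can also turn to any prescribed direction, adding a full revolution if necessary. First take steps that reduce $f$ by exactly $\psi_j$. They have $\lambda=1-o(1)$, and we continue until the remaining angle lies in $[4.5h,7h]$. Then take four steps with a common $\lambda\in[0,0.9]$. Their total turn depends continuously on $\lambda$, with endpoint values $(4+o(1))h$ and $(7.6+o(1))h$. Some $\lambda$ therefore gives the required direction. Every step of this *turn* reduces $f$ by at least $\psi_j$, and the total decrease is $O(\psi_j/\varepsilon+\varepsilon^2)=o(B)$.

*Step 4: a circuit.* Put $z=h-S(f)$. Suppose that the iterate is on $\mathcal A_-$ as in Step 3, with $\varepsilon<h\le2\varepsilon$ and $Z\le z\le2Z$. We describe a circuit that returns to $\mathcal A_-$. We assume inductively that during it

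$$(4.7)\quad Z/2\le z\le3Z,\qquad 0.99\varepsilon\le h\le2\varepsilon .$$

These bounds give $(f-\rho_{j+1})/w\in[0.3,0.7]$. Points at such levels on the rays with $|i|\le M$ have $|\xi|\le1+o(1)$ and $\eta=\rho+o(w)$. So (4.6) applies at the points used below.

(a) Turn to the direction $e(-\Theta)$. If $\rho$ is the current radius, then by (4.5) the search line meets the ray $\theta=-M\varepsilon$ at the level $\rho\cos A/\cos(\varepsilon/2)$. Move there. This step reduces $f$ by an amount of order $\varepsilon^2$.

(b) Suppose that we arrive on the ray $\theta=i\varepsilon$ with direction $e(\theta-\varepsilon/2+o(\varepsilon))$, as we do for $i=-M$. By (4.6) and (4.7), the slope of $f$ in this direction is

$$\varepsilon-S(\rho)+o(\varepsilon)=\varepsilon-h+o(\varepsilon).$$

Hence $t=\varepsilon/h+o(1)\in[0.4,1.1]$. By (2.3), $q$ increases by an amount of order one, so $h$ falls by an amount of order $\varepsilon^3$.

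The new direction is $e(\theta+A)$, where now $A=O(\varepsilon)$ and $h=\sin A-T(\rho)\cos A$. The same expression with $A$ replaced by $\varepsilon/2$ equals $S(\rho)$. Therefore

$$A-\varepsilon/2=(1+o(1))z .$$

If $i<M$, move to the next ray. The new level $\rho'$ satisfies $(R+\rho')\cos(\varepsilon-A)=(R+\rho)\cos A$, so

$$\rho-\rho'=(R+\rho)\frac{2\sin(\varepsilon/2)\sin(A-\varepsilon/2)}{\cos(\varepsilon-A)}=(1+o(1))\ell z\ge\psi_j .$$

The arrival direction again has the assumed form, since $z=o(\varepsilon)$. These $2M$ steps reduce $f$ by $O(Z)$ in total.

(c) On the ray $i=M$ the direction is $e(\Theta+\zeta)$, with $\zeta=(1+o(1))z>0$. Move to the point of the search line closest to $c_+$. By (4.5), its distance from $c_+$ is

$$\rho\cos(\varepsilon/2)\cos\zeta-(4+o(1))\sin\zeta .$$

The decrease of $f$ has order $\varepsilon^2+Z$. Here $t=1$, and the new state on $\mathcal A_+$ is as in Step 3.

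(d) Turn to the direction $e(\pi)=(-1,0)$. With $\rho$ and $A$ as in Step 3, move to $c_-+\rho\cos A\,n(\pi)$. Again $t=1$, the decrease in this step has order $\varepsilon^2$, and the new state is as in Step 3.

By (4.4), the whole circuit reduces $f$ by $o(B)$, and hence reduces $S(f)$ by $o(\ell Z)$. The value of $h$ falls by an amount of order $M\varepsilon^3$, that is, of order $\ell Z$, in (b). It falls by $o(\ell Z)$ elsewhere. The corresponding upper bounds hold for every initial part of the circuit. Since $\ell Z=o(Z)$, this closes the induction for (4.7). It also shows that $z$ is smaller at the end of the circuit than at its start.

*Step 5: the stages.* Stage $j$ starts on $\mathcal A_-$ with

$$\rho_j-O(\varepsilon^2)\le f\le\rho_j,\qquad 1.9\varepsilon\le h\le2\varepsilon,$$

so that $z<0$. We apply the following rule. Take exact steps, if needed, until $z\ge Z$. If then $h>\varepsilon$, perform a circuit and repeat the rule. Otherwise take exact steps until $f\le\rho_{j+1}$, and end the stage.

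An exact step raises $z$ by an amount of order $\varepsilon^3/w=o(Z)$. A run of exact steps within the stage reduces $f$ by $O(w)$, so it changes $h$ by a factor $1+o(1)$. Since $S(\rho_{j+1})=0$, the condition $z\ge Z$ is reached before $f$ falls to $\rho_{j+1}$. Every circuit therefore starts with $Z\le z\le2Z$, as Step 4 requires.

Each circuit lowers $h$ by an amount of order $\ell Z=o(\varepsilon)$. Hence the stage is finite and ends with $0.95\varepsilon_j\le h\le\varepsilon_j$. Its final state is an admissible start for stage $j+1$.

To begin the run, move from $x_1$ along $-g_1=(-2\varepsilon_{j_0},0)$ to $c_-+\rho_{j_0}n(\pi)$. This step reduces $f$ by at least $1\ge\psi_{j_0}$. It has $t_1=1$ and $q_2=(2\varepsilon_{j_0})^{-2}+1$, so it starts stage $j_0$. All later gradients have norm at least one, which proves (4.1). $\square$

In both constructions $h_k$ decreases. Taking $\psi(h)=h^\mu$ with $\mu>p$ gives $\sum h_k^\mu<\infty$, and hence $h_k=o(k^{-1/\mu})$. The exponent in the bound for $h_k$ in Theorem 2.5 is therefore optimal. The example for $a=1$ satisfies (1.9) with $\sigma=0$, so Corollary 3.2 fails if $C^2$ is weakened to a Lipschitz gradient.

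Two short examples complete the picture.

**Example 4.2** Boundedness of the level set cannot be replaced by boundedness of $f$ from below. In $\mathbb R^2$ let $u_1=-g_1=(1,0)$. Let $g_{k+1}$ be a unit vector orthogonal to $u_k$, and put $u_{k+1}=u_k-g_{k+1}$. Choose the signs so that $u_k$ turns alternately left and right. Then $q_k=k$, and the argument of $u_k$ stays in $[0,\pi/4]$.

Steps of length one give points at mutual distance at least $1/\sqrt2$. For $\mu>2$ put $f_k=\sum_{i\ge k}i^{-\mu/2}$. Disjoint cutoffs of the affine functions $f_k+g_k^T(x-x_k)$ define a $C^\infty$ function that is bounded together with each of its derivatives. Both (1.9) and $f_k-f_{k+1}=h_k^\mu$ hold, yet $\|g_k\|=1$. A similar zigzag is used for the BFGS method in [5].

**Example 4.3** Corollary 3.2 has no analogue for steepest descent. In $\mathbb C$, let $P_{k+1}=P_k+i^k$ run through the corners of a square. Take a coercive $C^\infty$ function that equals $-\langle i^k,x-P_k\rangle$ near $P_k$. For large $k$, the points

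$$x_k=P_k-2^{-k}\big(i^k+\tfrac12i^{k+1}\big)$$

form a steepest descent sequence with $f_k=2^{-k}$ and $g_k=-i^k$. Every step satisfies (1.9) with $\sigma=0$.

## 5. Conclusions

For objectives with a bounded level set and for runs with descent directions, the integral test (1.8) decides which decrease conditions of the form (1.7) force the Dai–Yuan method to converge. Dai's exponent 2 is optimal for Lipschitz gradients, and the optimal exponent is $3-1/a$ for gradients of smoothness $a$. For $C^2$ objectives with a bounded level set, monotonicity and the strong curvature condition already suffice. These results concern convergence in the sense (1.5), and they make no claim about the practical speed of the weaker line searches.

## References

1. Y. H. Dai, New properties of a nonlinear conjugate gradient method. *Numer. Math.* **89**, 83–98 (2001)
2. Y. H. Dai, J. Han, G. Liu, D. Sun, H. Yin, Y. Yuan, Convergence properties of nonlinear conjugate gradient methods. *SIAM J. Optim.* **10**, 345–358 (1999)
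3. Y. H. Dai, C. X. Kou, A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. *SIAM J. Optim.* **23**, 296–320 (2013)
4. Y. H. Dai, Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.* **10**, 177–182 (1999)
5. R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
6. M. Ghisi, M. Gobbino, Higher order Glaeser inequalities and optimal regularity of roots of real functions. arXiv:1107.2694 (2011)
7. J. C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **2**, 21–42 (1992)
8. L. Grippo, F. Lampariello, S. Lucidi, Global convergence and stabilization of unconstrained minimization methods without derivatives. *J. Optim. Theory Appl.* **56**, 385–406 (1988)
9. W. W. Hager, H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search. *SIAM J. Optim.* **16**, 170–192 (2005)
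10. L. R. Lucambio Pérez, L. F. Prudente, On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617 (2026)
11. M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in: *Numerical Analysis*, Lecture Notes in Mathematics 1066, pp. 122–141, Berlin: Springer (1984)
12. G. Zoutendijk, Nonlinear programming, computational methods, in: J. Abadie, ed., *Integer and Nonlinear Programming*, pp. 37–86, Amsterdam: North-Holland (1970)
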